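\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{float}
\usepackage{algorithmic}
\usepackage[margin=1in]{geometry}
\floatstyle{ruled}
\newfloat{mechanism}{htbp}{lom}
\floatname{mechanism}{Mechanism}
\newcommand{\x}{\mathbf{x}}
\newcommand{\tx}{\widetilde{\mathbf{x}}}

\title{Two-Facility Game on a Line with Partly Correct Prediction:\newline A Threshold at One Half for Deterministic Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Two-Facility Game with Partly Correct Prediction}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic strategy-proof mechanisms that place two facilities on a line for $n$ agents, given a predicted location for each agent. The objective is the social cost. Lu, Luo and Zhang proved that if the approximation ratio stays bounded under arbitrarily bad prediction, then it is $\Omega(n)$ even under perfect prediction.

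We determine, up to an additive constant, how many wrong predictions this impossibility needs. Suppose that a bounded ratio is required only when at most $m$ agents are away from their predicted locations and the others are exactly at them. If $n\ge 9$ and $m\ge (n+5)/2$, the ratio under perfect prediction is still at least $(n-6)/8$. If $m<n/2$, the impossibility disappears: one mechanism, which does not know $m$, is optimal under perfect prediction and has ratio at most $8(n+m^2)$.

Few errors still force a trade-off. For $3\le m<n$, every mechanism has ratio at least $m-1$ under perfect prediction or at least $(n-3)/2$ under $m$ errors. When $m$ is known, ratio $15m+4$ is attainable. For $3\le m\le\sqrt n$, these results give the whole trade-off up to constant factors.
\end{abstract}

\section{Introduction}

In the two-facility game, $n$ agents report points on a line and a mechanism chooses where to build two facilities. Each agent pays her distance to the nearer one, and the designer wants the sum of these distances to be small. No money changes hands, so the choice of locations alone must make honest reporting optimal. Among deterministic mechanisms with this property, the best approximation ratio is $n-2$ \cite{PT,FT}.

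Xu and Lu \cite{XL} asked whether a prediction of the agents' locations can give a sublinear ratio when it is right (\emph{consistency}) together with a bounded ratio when it is wrong (\emph{robustness}). Lu, Luo and Zhang \cite{LLZ} showed that it cannot: bounded robustness forces consistency at least about $n/4$.

Their theorem requires protection against a prediction that is wrong about every agent. A prediction taken from an old census, say, is wrong only about the people who have moved. We ask how far the theorem extends to such predictions. It holds, with a smaller constant, as soon as slightly more than half of the agents may be mispredicted. If fewer than half may be, consistency $1$ is possible. Throughout the paper, mechanisms are deterministic and every agent is strategic, whether or not she is predicted correctly.

\subsection{Structure of strategy-proof mechanisms}

The proof in \cite{LLZ} rests on the theorem of Fotakis and Tzamos \cite{FT}: for $n\ge5$, a strategy-proof mechanism whose ratio is bounded on \emph{all} profiles either selects the two extreme agents or has a dictator. We cannot apply that theorem, because our ratio is bounded only on profiles that partly agree with the prediction.

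We prove a substitute for profiles in which some agents stay at one common point (Theorem~\ref{thm:structure}). If the mechanism ever builds a facility strictly between that point and another agent, then some three agents can drive both facilities arbitrarily far away, whatever the others report. Moreover, among the agents allowed to move, no two disjoint groups have this power. The main lower bound applies this result at two different points and finds two such groups.

\subsection{Mechanism design with partly correct prediction}

The \emph{$m$-robustness} of a mechanism is its worst ratio on profiles that differ from the prediction in at most $m$ agents. Consistency is the case $m=0$, and robustness in the sense of \cite{XL,LLZ} is the case $m=n$. We prove the following for strategy-proof mechanisms.

\begin{itemize}
\item For $n\ge9$ and $m\ge(n+5)/2$, finite $m$-robustness forces consistency at least $(n-6)/8$ (Theorem~\ref{thm:half}).
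\item A single mechanism has consistency $1$ and, for every $m<n/2$, has $m$-robustness at most $8(n+m^2)$ (Theorem~\ref{thm:majority}).
\item For $3\le m<n$, the consistency is at least $m-1$ or the $m$-robustness is at least $(n-3)/2$ (Theorem~\ref{thm:few}). For example, any consistency below $2$ makes the ratio linear in $n$ after only three errors.
\item For every given $m$, some mechanism has $m$-robustness at most $15m+4$ (Theorem~\ref{thm:linear}).
\end{itemize}

The first two results decide whether sublinear consistency is compatible with finite $m$-robustness for all but at most three values of $m$. The last two show that the best $m$-robustness is $\Theta(m)$ for $3\le m<n$.

\subsection{Related works}

Procaccia and Tennenholtz \cite{PT} introduced the approximation question and showed that selecting the two extreme agents has ratio $n-2$. Lu et al.\ \cite{LSWZ} proved a linear lower bound, which Fotakis and Tzamos \cite{FT} made tight. We use the image sets of \cite{LSWZ}. We also use two techniques from \cite{FT}: placing agents next to the end of a hole in an image set, and pushing a close pair along the line. Our shrinking of coalitions resembles the contraction step in proofs of Arrow's theorem. Randomized mechanisms attain constant ratios without prediction \cite{LSWZ,MP} and are not considered here.

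Predictions were brought to facility games by Agrawal et al.\ \cite{ABGOT} and by Xu and Lu \cite{XL}, whose two-facility mechanism is $(1+n/2)$-consistent and $(2n-1)$-robust. Walsh \cite{W} considers predicted facility locations, with the maximum distance and the minimum utility as objectives.

Our error measure is that of Barak, Gupta and Talgam-Cohen \cite{BGT}: it is their MAC$(0,\delta)$ model with $m=\delta n$, except that they assume $\delta<1/2$. They give a randomized $(3.6+O(\delta))$-approximation for two facilities on a line. They also give a deterministic constant approximation when every optimal cluster is sufficiently large compared with $\delta n$. We make no assumption on cluster sizes. Our Mechanism~\ref{mech:linear} borrows their plan of fixing one facility at a robust center of the larger predicted cluster and using the reports to place the other.

\section{Preliminaries}

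Let $N=\{1,\dots,n\}$. A \emph{profile} is a vector $\x\in\mathbb R^n$, and $\x_S$ and $\x_{-S}$ are its restrictions to $S$ and $N\setminus S$. A \emph{rule} $f$ maps each profile to two points, which may coincide. An agent at $z$ pays $cost(f(\x),z)=\min_{l\in f(\x)}|l-z|$. The social cost is $SC(f,\x)=\sum_i cost(f(\x),x_i)$, and $OPT(\x)$ is the least social cost of any two points. The rule has \emph{ratio} $\lambda$ on a set of profiles if $SC(f,\x)\le\lambda\,OPT(\x)$ on that set. We always take $\lambda\ge1$.

\begin{definition}[strategy-proofness]
A rule $f$ is strategy-proof if $cost(f(\x),x_i)\le cost(f(x_i',\x_{-i}),x_i)$ for all $\x$, $i$ and $x_i'$.
\end{definition}

A \emph{mechanism} assigns a rule to each prediction $\tx\in\mathbb R^n$, and it is strategy-proof if all these rules are. Rules need not be anonymous or scale-free. Agent $i$ is \emph{correct} in $\x$ if $x_i=\widetilde x_i$, and \emph{wrong} otherwise.

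\begin{definition}[$m$-robustness]
The $m$-robustness of a mechanism is the least $\lambda\in[1,\infty]$ such that, for every $\tx$, the rule assigned to $\tx$ has ratio $\lambda$ on the profiles with at most $m$ wrong agents. Its consistency is its $0$-robustness.
\end{definition}

For a nonempty set $S$, the \emph{image set} $I_S(\x_{-S})=\bigcup_{\x_S}f(\x_S,\x_{-S})$ consists of the facility locations that $S$ can obtain. The next lemma is standard.

\begin{lemma}[\cite{LSWZ}]\label{lem:image}
Let $f$ be strategy-proof. If all members of $S$ are at $s$, each pays the distance from $s$ to $I_S(\x_{-S})$. Consequently:
\begin{itemize}
\item image sets are closed;
\item if $z$ is the unique point of $I_S(\x_{-S})$ nearest to $s$, then $z$ is a facility when $S$ is at $s$;
\item a facility at $z$ remains when any set of agents moves to $z$.
\end{itemize}
\end{lemma}

\begin{proof}
Start from any $\x_S$ and move the members of $S$ to $s$ one at a time. By strategy-proofness for an agent located at $s$, no move increases the distance from $s$ to the nearest facility. Since the final facilities belong to the image set, the first statement follows. In particular, if $s$ is in the closure of the image set, then $s$ is a facility when $S$ is at $s$. The three consequences are now immediate. \qed
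\end{proof}

A point $\alpha$ of a closed set $I$ is a \emph{gap start} if $I\cap(\alpha,\alpha+\delta)=\emptyset$ for some $\delta>0$. If $I$ contains $u$ and misses some $v>u$, then it has a gap start in $[u,v)$.

\section{Property of Mechanisms with Some Agents Held in Place}

Fix a strategy-proof rule $f$. For $U\subsetneq N$, a \emph{$U$-profile} is a profile in which every agent outside $U$ is at $0$. We use four notions.

\begin{itemize}
\item $U$ is \emph{covered} if $f$ has a finite ratio on the $U$-profiles.
\item $U$ is \emph{active} if some $U$-profile $\x$ has a facility $y$ with $0<y<\max\x$.
\item For a partition of $U$ into nonempty sets $S$ and $T$, we say that $S$ \emph{leads} $T$ \emph{from} $c>0$ if, for every $s\ge c$, every $U$-profile with all of $S$ at $s$ has a facility at $s$. We say that $S$ leads $T$ if this holds for some $c$.
\item A set $V$ is \emph{blocking} if for every $M>0$ there is $\x_V$ such that $f(\x_V,\x_{-V})\cap[-M,M]=\emptyset$ for all $\x_{-V}$.
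\end{itemize}

Subsets of covered sets are covered, and supersets of active sets are active. The first three notions depend on the choice of coordinates. Being blocking does not.

\begin{theorem}\label{thm:structure}
Let $U$ be covered and active, with $|U|\ge2$.
\begin{enumerate}
\item[(a)] In every partition of $U$ into two nonempty sets, one set leads the other.
\item[(b)] $U$ is blocking, and it does not contain two disjoint blocking sets.
\item[(c)] If $|U|\ge3$, then for every two-element set $W\subset U$ there is $d\in U\setminus W$ such that $W\cup\{d\}$ is active.
\end{enumerate}
\end{theorem}

The proof needs two lemmas. In both, $U$ is covered with ratio $\lambda$ and is partitioned into nonempty sets $S$ and $T$. Let $g(s,t)$ be the output on the $U$-profile with $S$ at $s$ and $T$ at $t$. We omit the agents at $0$ from the notation for image sets, and write $I_T(s)$ and $I_S(t)$ when the other set is at a single point. Put $\kappa=1/(4\lambda n)$, and call $(s,t)$ \emph{close} if $0<s\le t\le(1+\kappa)s$.

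\begin{lemma}\label{lem:close}
If $(s,t)$ is close, then one facility of $g(s,t)$ is in $[-s/4,s/4]$ and the other is in $[s,t]$.
\end{lemma}

\begin{proof}
Facilities at $0$ and $s$ have social cost at most $n\kappa s$. Under $g(s,t)$, every agent therefore pays at most $s/4$. Some agent is at $0$, so one facility is in $[-s/4,s/4]$, and the other facility $h$ serves both $S$ and $T$.

A profile with two locations has optimal cost $0$, so $t\in g(t,t)$ and $s\in g(s,s)$. Thus $t\in I_S(t)$ and $s\in I_T(s)$. Lemma~\ref{lem:image} gives $|h-s|\le t-s$ and $|h-t|\le t-s$, so $h\in[s,t]$. \qed
\end{proof}

\begin{lemma}\label{lem:gap}
If $I_T(\x_S)$ has a gap start $\alpha>0$ for some $\x_S$, then $S$ leads $T$ from $\alpha$.
\end{lemma}

\begin{proof}
Call $s>0$ \emph{firm} if $s$ is a gap start of $I_T(s)$. We will use the following observation:
\begin{equation}\label{eq:firm}
\text{if $(s,t)$ is close, $s<t$ and $s\in g(s,t)$, then $s$ is firm.}
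\end{equation}
Indeed, the members of $T$ then pay $t-s$ by Lemma~\ref{lem:close}, so $I_T(s)$ misses $(s,t]$.

\smallskip\noindent\emph{Step 1: $\alpha$ is firm.}
Keep $\x_S$ and put $T$ at $\alpha+\eta$ for a small $\eta>0$. By Lemma~\ref{lem:image}, $\alpha$ is a facility, and it remains one when $S$ moves to $\alpha$. Now apply \eqref{eq:firm}.

\smallskip\noindent\emph{Step 2: every $s\ge\alpha$ is firm, and $I_T(s)$ misses $(s,(1+\kappa)s]$.}
Let $s$ be firm and $t=(1+\kappa)s$. Suppose that $I_T(s)$ meets $(s,t]$. As $s$ is firm, the intersection has a least point $v$. For $t'$ slightly below $v$, Lemma~\ref{lem:image} gives $v\in g(s,t')$. This contradicts Lemma~\ref{lem:close}, because $v>t'$. Hence $I_T(s)$ misses $(s,t]$, and Lemma~\ref{lem:close} gives $s\in g(s,t)$.

Thus $I_S(t)$ contains $s$ and $t$. Suppose that it has a gap start $u\in[s,t)$. For $s'$ slightly above $u$ we get $u\in g(s',t)$. This contradicts Lemma~\ref{lem:close}, because $s'/4<u<s'$. Hence $[s,t]\subseteq I_S(t)$. Every $s'\in[s,t)$ therefore belongs to $g(s',t)$ and is firm by \eqref{eq:firm}. Starting from $\alpha$ and repeating this argument proves the step.

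\smallskip\noindent\emph{Step 3: $[\alpha,\infty)\subseteq I_S(\x_T)$ for every $\x_T$.}
Wherever $S$ gathers, the optimal cost is at most $\sum_{i\in T}|x_i|$. So there is a facility within a fixed distance of $S$, and $I_S(\x_T)$ is unbounded above.

Suppose that it misses some $s\ge\alpha$, and let $\beta$ be its least point above $s$. Choose $s'\in(s,\beta)$ so near $\beta$ that $(s',\beta)$ is close and $\beta$ is the unique point of $I_S(\x_T)$ nearest to $s'$. With $S$ at $s'$ there is a facility at $\beta$, and it remains when $T$ moves to $\beta$. Then $\beta\in I_T(s')$, contradicting Step 2.

By Lemma~\ref{lem:image}, Step 3 says that $S$ leads $T$ from $\alpha$. \qed
\end{proof}

We now prove Theorem~\ref{thm:structure}.

\begin{proof}
(a) We begin with a special case, valid for any partition $(S,T)$ of $U$:
\begin{equation}\label{eq:two}
\text{if $y\in g(s,t)$ and $0<y<t$, then one of $S,T$ leads the other.}
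\end{equation}
Here $y\in I_S(t)$. If $I_S(t)$ has a positive gap start, then $T$ leads $S$ by Lemma~\ref{lem:gap}. Otherwise $[y,t]\subseteq I_S(t)$, so $s'\in g(s',t)$ for $s'$ slightly below $t$. Then $s'$ is a gap start of $I_T(s')$ by \eqref{eq:firm}, and $S$ leads $T$.

Now take a $U$-profile with a facility $y$ and an agent $j$ such that $0<y<x_j$. Name the two sets of the given partition so that $j\in T$. Moving $U\setminus\{j\}$ to $y$ keeps the facility at $y$. By \eqref{eq:two}, one of $\{j\}$ and $U\setminus\{j\}$ leads the other. If $\{j\}$ leads, then $T$ leads $S$ by definition. We may therefore assume that $U\setminus\{j\}$ leads $\{j\}$ from some $c$, that $T\ne\{j\}$, and that $T$ does not lead $S$.

Let $\x_T$ put $T\setminus\{j\}$ at $c$ and $j$ at $t=(3\lambda n+7)c$. Then $c\in I_S(\x_T)$. By Lemma~\ref{lem:gap} this set has no positive gap start, so it contains $3c$. Put $S$ at $3c$, which is then a facility. The optimal cost is at most $3cn$, so $j$ has a facility at or beyond $t-3\lambda nc=7c$. Hence the members of $T\setminus\{j\}$ pay $2c$.

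By Lemma~\ref{lem:image}, they cannot obtain a facility in $(-c,3c)$ by moving to $t$. Thus $g(3c,t)$ misses $(-c,3c)$. On the other hand $0\in g(0,t)$, so the members of $S$ pay at most $3c$ under $g(3c,t)$. Therefore $g(3c,t)$ has a facility in $[3c,6c]\subset(0,t)$, and \eqref{eq:two} completes the proof of (a).

\smallskip
(b) By (a), there is a partition in which $S$ leads $T$ from some $c$. For $s\ge c$, put $S$ at $s$ and $T$ at $(\lambda n+2)s$. The optimal cost is at most $|S|s$, so
\begin{equation}\label{eq:far}
g\bigl(s,(\lambda n+2)s\bigr)=\{s,z\}\quad\text{with } z\ge2s.
\end{equation}
The agents outside $U$ are all at $0$ and pay $s$. By Lemma~\ref{lem:image}, no reports of theirs produce a facility in $(-s,s)$. Since $s$ can be arbitrarily large, $U$ is blocking.

Suppose that $U$ contains two disjoint blocking sets, and choose a partition of $U$ that separates them. By (a), one side leads the other from some $c$. Put the leading side at $c$ and the agents outside $U$ at $0$. There is then a facility at $c$ whatever the other side reports. But the other side contains a blocking set, a contradiction.

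\smallskip
(c) Let $V$ be a minimal active set with $W\subsetneq V\subseteq U$, and suppose $|V|\ge4$. Split $V$ into two sets of size at least two, each containing one member of $W$. By (a), one of them, $S$, leads the other, $T$, from some $c$. Let $w$ be the member of $W$ in $T$. Put $S$ at $c$, $w$ at $2c$, and everyone else at $0$. There is a facility at $c$, so $S\cup\{w\}$ is active. As $W\subsetneq S\cup\{w\}\subsetneq V$, this contradicts minimality. Hence $|V|=3$. \qed
\end{proof}

\section{Two-Facility Game with Partly Correct Prediction}

We first treat the case in which about half of the agents may be wrong. The hard prediction is that of \cite{LLZ} with a second outlying agent added at each end. The extra agents let us choose two blocking sets that are disjoint.

\begin{theorem}\label{thm:half}
Let $n\ge9$ and $m\ge(n+5)/2$. Every deterministic strategy-proof mechanism with finite $m$-robustness has consistency at least $\frac14\lfloor\frac{n-5}{2}\rfloor\ge\frac{n-6}{8}$.
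\end{theorem}

\begin{proof}
Let $q=\lfloor(n-5)/2\rfloor$. Then $q\ge2$, and a profile with at least $q$ correct agents has at most $m$ wrong ones. Partition the agents as follows.
\[
\begin{array}{l|cccc}
\text{set} & L & A & B & R\\ \hline
\text{predicted location} & \ -1\ & 0 & \ 2\ & \ 3\ \\
\text{size} & 2 & \ n-4-q\ & q & 2
\end{array}
\]
Note that $|A|\ge q+1$ and $OPT(\tx)\le4$. Let $f$ be the rule for this prediction. It suffices to prove $SC(f,\tx)\ge q$, so suppose otherwise. Then the agents of $A$ and $B$ each pay less than $1$, so $f(\tx)=\{y',y\}$ with $-1<y'<1<y<3$.

We use Section 3 in two coordinate systems. In the original one, a set is covered if it omits at least $q$ agents of $A$. We call its active sets \emph{right-active}. After the reflection $z\mapsto2-z$, every subset of $N\setminus B$ is covered. We call the active sets of this system \emph{left-active}.

The prediction is an $(N\setminus A)$-profile in which the members of $R$ pay $3-y$. So $y>0$ is a gap start of their image set, and $L\cup B$ leads $R$ from $y$ by Lemma~\ref{lem:gap}. Placing $L\cup B$ at $y$, one agent $r\in R$ at $2y$ and everyone else at $0$ shows that
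\[
L\cup B\cup\{r\}\text{ is right-active for each } r\in R.
\]
The same argument in the reflected system shows that
\[
A\cup R\cup\{\ell\}\text{ is left-active for each }\ell\in L.
\]

We next find a right-active set $U_+\subseteq N\setminus A$ and a left-active set $U_-\subseteq N\setminus B$, each of size three, such that $U_+\cap U_-=\emptyset$ and $|U_-\cap A|\le1$. Fix a two-element set $W\subseteq B$.

\begin{itemize}
\item Case 1: $L\cup B$ is right-active. Theorem~\ref{thm:structure}(c) gives a right-active set $U_+=W\cup\{d\}\subseteq L\cup B$. Choose $\ell\in L\setminus\{d\}$. Applying (c) to $A\cup R\cup\{\ell\}$ with the pair $R$ gives a left-active set $U_-=R\cup\{d'\}$, where $d'\in A\cup\{\ell\}$.

\item Case 2: $L\cup B$ is not right-active. Applying (c) to $N\setminus B$ with the pair $L$ gives a left-active set $U_-=L\cup\{d'\}$, where $d'\in A\cup R$. Choose $r\in R\setminus\{d'\}$, and apply (c) to $L\cup B\cup\{r\}$ with the pair $W$. The resulting right-active set is not contained in $L\cup B$, so it is $U_+=W\cup\{r\}$.
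\end{itemize}

By Theorem~\ref{thm:structure}(b), applied in the respective coordinates, $U_+$ and $U_-$ are both blocking. The set $(N\setminus A)\cup U_-$ omits at least $|A|-1\ge q$ agents of $A$. In the original coordinates it is therefore covered and active. It contains the disjoint blocking sets $U_+$ and $U_-$, contradicting Theorem~\ref{thm:structure}(b). \qed
\end{proof}

The proof uses a single prediction. So the conclusion holds even if the finite bound on the ratio is allowed to depend on the prediction.

For smaller $m$, Theorem~\ref{thm:structure} limits how good the two guarantees can be together.

\begin{theorem}\label{thm:few}
Let $3\le m<n$. Every deterministic strategy-proof mechanism has consistency at least $m-1$ or $m$-robustness at least $(n-3)/2$.
\end{theorem}

\begin{proof}
Assume that the $m$-robustness $\lambda$ is finite and the consistency is below $m-1$. Predict $n-m$ agents at $0$, $m-1$ agents at $2$, and one agent at $3$. The set $U$ of the last $m$ agents is covered with ratio $\lambda$. Since $OPT(\tx)\le1$, the agents at $2$ each pay less than $1$. So there is a facility in $(1,3)$, and $U$ is active.

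By Theorem~\ref{thm:structure}(c) and (a), some three agents of $U$ split into sets $S$ and $T$ such that $S$ leads $T$. Consider the profile in \eqref{eq:far}, which is a $U$-profile. Its optimal cost is at most $|S|s\le2s$, while each of the $n-3$ agents at $0$ pays $s$. Hence $\lambda\ge(n-3)/2$. \qed
\end{proof}

\section{Strategy-Proof Mechanisms}

Both of our mechanisms extend the dictator mechanism of \cite{LSWZ}. We put the first facility at a point called the \emph{anchor}, taken as the origin. While all reports lie in a window $[-\theta,\theta]$, an \emph{inner rule} places the second facility. Once a report leaves the window, the second facility goes to or beyond an extreme agent.

Let $\Delta\ge0$ and $\theta\ge2\Delta$. An inner rule is a function $y:\mathbb R^n\to[0,\Delta]$ with two properties.
\begin{enumerate}
\item[(Y1)] The rule $\x\mapsto\{0,y(\x)\}$ is strategy-proof.
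\item[(Y2)] For all $i$ and $\x_{-i}$, every report $x_i\ge\Delta$ maximizes $y(\cdot,\x_{-i})$.
\end{enumerate}
Constant functions are inner rules. For $\theta=\Delta=0$ and an anchor at a dictator's report, Mechanism~\ref{mech:window} is the mechanism of \cite{LSWZ}.

\begin{mechanism}[H]
\caption{}\label{mech:window}
\begin{algorithmic}[1]
\REQUIRE A profile $\x$, an inner rule $y$ with values in $[0,\Delta]$, and $\theta\ge2\Delta$
\STATE $l_1\gets0$, \quad $d^-\gets\max\{0,-\min\x\}$, \quad $d^+\gets\max\{0,\max\x\}$
\IF{$\max\{d^-,d^+\}\le\theta$}
\STATE $l_2\gets y(\x)$ \hfill (Branch 1)
\ELSIF{$d^-\le\theta$}
\STATE $l_2\gets\max\{d^+,\,2\theta-y(\x)\}$ \hfill (Branch 2)
\ELSIF{$d^-\le d^+$}
\STATE $l_2\gets\max\{d^+,\,2d^-\}$ \hfill (Branch 3)
\ELSE
\STATE $l_2\gets-\max\{d^-,\,2d^+,\,2\theta\}$ \hfill (Branch 4)
\ENDIF
\RETURN $l_1,\ l_2$
\end{algorithmic}
\end{mechanism}

\begin{theorem}\label{thm:sp}
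Mechanism~\ref{mech:window} is strategy-proof.
\end{theorem}

\begin{proof}
Fix $i$ and $\x_{-i}$. Let $e^-,e^+$ be the values of $d^-,d^+$ computed without agent $i$, and let $\bar y$ be the maximum of $y(\cdot,\x_{-i})$. Define
\[
P=\begin{cases}\max\{e^+,2\theta-\bar y\}&\text{if }e^-\le\theta,\\ \max\{e^+,2e^-\}&\text{if }e^->\theta,\end{cases}
\qquad Q=\max\{e^-,2e^+,2\theta\}.
\]
Whatever $i$ reports, Branches 2 and 3 give $l_2\ge P$, and Branch 4 gives $l_2\le-Q$. Branch 1 gives $l_2\in[0,\bar y]$, and she can reach it only if $\max\{e^-,e^+\}\le\theta$.

Suppose that her location is $x_i<0$. Only Branch 4 can serve her better than the anchor, and only if $|x_i|>Q/2\ge\max\{e^+,\theta\}$. In that case the truth leads to Branch 4 and gives $l_2=-\max\{|x_i|,Q\}$, her best point in $(-\infty,-Q]$.

Suppose now that $x_i\ge0$, so that Branch 4 never helps her. We distinguish cases by the branch that the truth leads to.
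\begin{itemize}
\item Case 1: Branch 1. By (Y1), no value of $y(\cdot,\x_{-i})$ lowers her cost, and this includes $\bar y$. Since $x_i,\bar y\le\theta$ and $P\ge2\theta-\bar y$, no point of $[P,\infty)$ is closer to her than $\bar y$.
\item Case 2: Branch 4. Then $e^->\max\{\theta,x_i\}$. She cannot reach Branch 1, and $P\ge2e^->2x_i$. So no report beats the anchor.
\item Case 3: Branch 2 or 3, with $x_i<\Delta$. Another agent is outside the window, so she cannot reach Branch 1. Also $P\ge2\theta-\Delta\ge2x_i$. Again no report beats the anchor.
\item Case 4: Branch 2 or 3, with $x_i\ge\Delta$. By (Y2), $y(\x)=\bar y$. So $l_2=\max\{x_i,P\}$, her best point in $[P,\infty)$. If she can reach Branch 1, then $x_i>\theta$ and $P=2\theta-\bar y$. Her cost is then at most $\max\{0,2\theta-\bar y-x_i\}\le x_i-\bar y$, so Branch 1 does not help. \qed
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:cost}
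Let $c$ be a facility of an optimal solution for $\x$. In Mechanism~\ref{mech:window}, each agent pays at most $\max\{\theta,OPT(\x)+|c|\}$. If some agent is at $0$, each agent pays at most $\max\{\theta,OPT(\x)\}$.
\end{lemma}

\begin{proof}
Let $\omega=OPT(\x)$ if some agent is at $0$, and $\omega=OPT(\x)+|c|$ otherwise. Among any three of the points $0,x_1,\dots,x_n$, two have the same nearest optimal facility, and these two are within distance $\omega$.

In Branch 1 everyone is within $\theta$ of the anchor. In the other branches, let $D$ be the one of $d^-,d^+$ on the side of $l_2$, and let $D'$ be the other. Then
\[
D'\le D\le|l_2|\le\max\{D,2D',2\theta\}.
\]
The points $-d^-,0,d^+$ show that $D'\le\omega$, which settles the agents on the side opposite to $l_2$. Consider an agent on the side of $l_2$, at distance $u$ from the anchor. If $|l_2|=D$, she pays $\min\{u,D-u\}\le\omega$. Otherwise she pays at most $|l_2|/2\le\max\{D',\theta\}$. \qed
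\end{proof}

In particular, the dictator mechanism has ratio $n-1$, as was shown in \cite{LLZ}.

\subsection{Extension 1: Perfect Consistency with a Correct Majority}

If all predicted locations coincide, we use the dictator mechanism and put $A=N$. Otherwise, choose an optimal solution $\{a,b\}$ for $\tx$ that consists of two distinct predicted locations. Assign each agent to a facility nearest to her predicted location. Call the resulting clusters $A$ and $B$, named so that $|A|\ge|B|$, and choose an agent $t$ with $\widetilde x_t=b$.

After an affine change of coordinates, $b=0$ and $a=1$. Every agent of $A$ is then predicted in $[1/2,\Delta]$, where $\Delta=\max_i|\widetilde x_i|\ge1$. For a profile $\x$, let $V=\{x_i:x_i\ge1/2\}$, and define
\[
y(\x)=\begin{cases}
1/2&\text{if }V=\emptyset,\\
\min\{\Delta,\ \text{the point of }[\min V,\max V]\text{ nearest to }1\}&\text{otherwise.}
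\end{cases}
\]

\begin{mechanism}[H]
\caption{}\label{mech:majority}
\begin{algorithmic}[1]
\REQUIRE A profile $\x$, and $t,\Delta,y$ obtained from $\tx$ as above
\IF{$x_t\ne\widetilde x_t$}
\STATE Run the dictator mechanism with dictator $t$.
\ELSE
\STATE Run Mechanism~\ref{mech:window} with the function $y$ and $\theta=2\Delta$.
\ENDIF
\end{algorithmic}
\end{mechanism}

\begin{theorem}\label{thm:sp2}
Mechanism~\ref{mech:majority} is strategy-proof.
\end{theorem}

\begin{proof}
Agent $t$ pays $0$ when she is truthful, and no other agent affects which rule is run. By Theorem~\ref{thm:sp}, it suffices to show that $y$ is an inner rule.

Fix $i$ and $\x_{-i}$. If no other agent reports at least $1/2$, let $J=[1/2,\Delta]$. Otherwise, let $u$ and $v$ be the least and greatest such reports, and let
\[
J=\bigl[\min\{1,v\},\ \min\{\Delta,\max\{1,u\}\}\bigr].
\]
Checking the cases $v<1$, $u\le1\le v$ and $u>1$, and the case without such reports, gives two facts. A report of at least $1/2$ makes $y$ the point of $J$ nearest to that report. A report below $1/2$ makes $y$ a point of $J$, and this point is $\min J$ whenever $\min J<1$.

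These facts give (Y2), and they give (Y1) for an agent at $x_i\ge1/2$. An agent at $x_i<1/2$ obtains her best point of $J$ if $\min J<1$. If $\min J=1$, she prefers the anchor to all of $J$. \qed
\end{proof}

\begin{theorem}\label{thm:majority}
Mechanism~\ref{mech:majority} has consistency $1$. On a profile with at most $m$ wrong agents and at least one correct agent in $A$, its ratio is at most $5n+8m^2+6m$. In particular, its $m$-robustness is at most $8(n+m^2)$ for every $m<n/2$.
\end{theorem}

\begin{proof}
The last statement follows from the second, because $|A|\ge n/2$. Whenever the dictator mechanism is used, the ratio is at most $n-1$. This also settles the case in which all predicted locations coincide, since then $OPT(\tx)=0$.

If $\x=\tx$, then Branch 1 applies and $1\in V$. The output is $\{0,1\}$, which is optimal.

Now let $x_t=0$, let $j\in A$ be correct, and write $\mu=OPT(\x)$. Let $C_1\ni t$ and $C_2$ be the clusters of an optimal solution for $\x$. Two agents in the same cluster are within distance $\mu$, so each agent of $C_1$ pays at most $\mu$.

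\smallskip\noindent\emph{Case 1: $\mu<1/2$.}
All agents at or beyond $1/2$, including $j$, are in $C_2$. Since $x_j\le\Delta$, every agent is within $\Delta+\mu\le\theta$ of the anchor, and Branch 1 applies. As $\min V\le\Delta$, the cap in the definition of $y$ has no effect. So $y(\x)$ lies between two agents of $C_2$, and every agent pays at most $\mu$.

\smallskip\noindent\emph{Case 2: $\mu\ge1/2$.}
We draw two inequalities from the optimality of $\{0,1\}$ for $\tx$. First, replacing the facility at $0$ by any point $u$ adds at most $1$ to the predicted cost of an agent of $B$, and nothing to that of an agent of $A$. Hence
\begin{equation}\label{eq:swap}
\sum_{i\in N}\max\bigl\{0,\ cost(\{0,1\},\widetilde x_i)-|\widetilde x_i-u|\bigr\}\le|B|\qquad\text{for every }u.
\end{equation}
Taking for $u$ a predicted location with $|u|=\Delta$ gives $\Delta\le|B|+1$.

Second, $0$ is a median of $B$ and $1$ is a median of $A$. So at least $|B|/2$ agents are predicted in $(-\infty,0]$, and at least $|B|/2$ in $[1,\infty)$. Let $h$ be the number of correct agents in $C_2$. Then $C_1$ contains at least $|B|/2-m-h$ disjoint pairs of agents at distance at least $1$. Each pair contributes at least $1$ to $\mu$, so
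\begin{equation}\label{eq:pairs}
|B|\le2(m+h+\mu).
\end{equation}

\begin{itemize}
\item Subcase 2.1: $h=0$. By \eqref{eq:pairs}, $\theta=2\Delta\le4\mu+4m+2$. By Lemma~\ref{lem:cost}, no agent pays more than this.

\item Subcase 2.2: $h\ge1$. Let $D=\max_{i\in C_2}|x_i|$, and let $u$ be the location of a correct agent of $C_2$. Each correct agent of $C_2$ is within $\mu$ of $u$ and at distance at least $D-\mu-1$ from $\{0,1\}$. So \eqref{eq:swap} gives $h(D-2\mu-1)\le|B|$. With \eqref{eq:pairs}, every agent of $C_2$ pays at most
\[
D\le2\mu+1+|B|/h\le4\mu+2m+3.
\]
The correct agents of $C_2$ together pay at most $hD\le|B|+h(2\mu+1)\le(n+4h)\mu$, where we used $|B|\le n/2$ and $1\le2\mu$.
\end{itemize}

In both subcases a wrong agent pays at most $4\mu+4m+3\le(8m+10)\mu$. If $m'\le m$ agents are wrong, the social cost is at most
\[
\bigl(n+4(n-m')+m'(8m+10)\bigr)\mu\le(5n+8m^2+6m)\mu.
\]
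This proves the theorem. \qed
\end{proof}

\subsection{Extension 2: Ratio Linear in the Number of Errors}

Here the bound $m$ is given to the mechanism. If $n\le3m$, we use the dictator mechanism. Otherwise we fix the anchor from the prediction alone, after discarding $m$ of the predicted locations.

\begin{mechanism}[H]
\caption{}\label{mech:linear}
\begin{algorithmic}[1]
\REQUIRE A profile $\x$, a prediction $\tx$, and $m<n/3$
\STATE Choose $K\subseteq N$ with $|K|=n-m$ and points $a,b$ to minimize $\tau=\sum_{i\in K}cost(\{a,b\},\widetilde x_i)$.
\STATE Split $K$ into the clusters $A$ of $a$ and $B$ of $b$, named so that $|A|\ge|B|$.
\STATE Choose coordinates with $a=0\le b$, and set $k\gets\max\{0,|B|-m\}$.
\STATE Set $\Delta\gets b$ if $k\ge1$, and $\Delta\gets0$ otherwise.
\STATE Run Mechanism~\ref{mech:window} with the constant inner rule $y\equiv\Delta$ and $\theta=2kb$.
\end{algorithmic}
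\end{mechanism}

\begin{theorem}\label{thm:linear}
For every given $m$, the mechanism just described is strategy-proof and has $m$-robustness at most $15m+4$.
\end{theorem}

\begin{proof}
For $n\le3m$ the claim holds because $n-1\le15m+4$. Let $n>3m$. The parameters depend only on $\tx$, so Theorem~\ref{thm:sp} gives strategy-proofness.

Let $\x$ have at most $m$ wrong agents, and write $\mu=OPT(\x)$. Any $n-m$ correct agents are a candidate for $K$, so $\tau\le\mu$. Let $G$ be the set of correct agents in $K$. Then $|N\setminus G|\le2m$ and $|B\cap G|\ge k$. Since $|A|\ge(n-m)/2>m$, we also have $|A\cap G|\ge\max\{k,1\}$.

Fix an optimal solution for $\x$, and let $c_0$ and $c_b$ be its facilities nearest to $0$ and to $b$. Summing the triangle inequality over $G$ gives
\begin{equation}\label{eq:centers}
\max\{k,1\}\,|c_0|+k\,|c_b-b|\le\tau+\mu\le2\mu.
\end{equation}
By Lemma~\ref{lem:cost}, each agent pays at most $\max\{\theta,3\mu\}$.

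\begin{itemize}
\item Case 1: $k=0$. Then $\theta=0$ and $|B|\le m$. The agents of $A\cap G$ pay at most $\tau$ in total, and there are at most $3m$ other agents. The social cost is at most $(9m+1)\mu$.

\item Case 2: $k\ge1$ and $\theta\le6\mu$. Using only the anchor, the agents of $G$ pay at most $\tau+|B|b$. Here $|B|b=(k+m)b\le(m+1)\theta/2\le3(m+1)\mu$. Each of the at most $2m$ other agents pays at most $6\mu$. The social cost is at most $(15m+4)\mu$.

\item Case 3: $k\ge1$ and $\theta>6\mu$. If $c_0=c_b$, then \eqref{eq:centers} gives $\theta=2kb\le4\mu$, which is false. So $c_0$ and $c_b$ are the two optimal facilities, and by \eqref{eq:centers} every agent is within $3\mu$ of $\{0,b\}$. Since $b+3\mu<\theta$, Branch 1 applies and the output is $\{0,b\}$. The social cost is at most $\tau+2m\cdot3\mu\le(6m+1)\mu$. \qed
\end{itemize}
\end{proof}

\begin{corollary}
Consider deterministic strategy-proof mechanisms that know $m$. For $3\le m<n$, the best $m$-robustness is $\Theta(m)$. For $3\le m\le\sqrt n$, the best pairs of consistency and $m$-robustness are $(1,n)$ and $(m,m)$, up to constant factors.
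\end{corollary}

\begin{proof}
The $m$-robustness is at least the consistency. By Theorem~\ref{thm:few}, every attainable pair is therefore coordinatewise at least $(m-1,m-1)$ or at least $(1,(n-3)/2)$. Theorems~\ref{thm:linear} and~\ref{thm:majority} give the matching upper bounds. \qed
\end{proof}

\section{Conclusion}

For deterministic mechanisms, linear consistency is unavoidable if the ratio must stay bounded under $(n+5)/2$ or more wrong predictions. If a majority of the predictions are exactly right, perfect consistency is compatible with a polynomial ratio. So the robustness assumption in the theorem of Lu, Luo and Zhang can be weakened from $n$ errors to $n/2+O(1)$ errors, and no further.

Three questions remain open. We do not settle the at most three values of $m$ with $n/2\le m<(n+5)/2$. Our lower bound has leading constant $1/8$, and we do not know whether the constant $1/4$ of \cite{LLZ} holds under the weaker assumption. Finally, for $\sqrt n<m<n/2$, we only know that the best $m$-robustness of a $1$-consistent mechanism lies between $\Omega(n)$ and $O(m^2)$.

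\end{document}
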